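# Converse Bounds for Fixed-Order Nearest-Neighbor Successive Cancellation over Gaussian Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-blocklength analyses of successive interference cancellation (SIC) over the Gaussian multiple-access channel (MAC) treat particular random codebooks. This paper bounds what any codebooks can achieve. We consider $K$ users with one codebook each, maximal power constraints, average block error probability $\epsilon$, and nearest-neighbor SIC in a fixed order. For fixed $K$, powers, and $\epsilon\in(0,1)$, we determine the optimal second-order sum rate at the point of the dominant face where rates are proportional to powers. It equals that of time division. For equal powers and equal rates with total signal-to-noise ratio (SNR) $P$, the largest total number of nats is
$$nC(P)-\sqrt{nKV(P)}\,\Phi^{-1}\big((1-\epsilon)^{1/K}\big)+o(\sqrt n),$$
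whereas the backoff coefficient of joint decoding is known to stay bounded in $K$. We also show that, on the dominant face, the users decoded last must receive at least their power share of the sum rate. For two users this condition is also sufficient. Finally, we give a closed-form converse that holds for every $n$ and $K$ when $\epsilon<1/4$.

**Index Terms.** Finite blocklength, converse, multiple-access channel, successive interference cancellation, log-concavity.

## I. Introduction

Systems that serve many devices with short packets need receivers whose cost grows slowly with the number of users. For codebooks of sizes $M_1,\dots,M_K$, SIC searches $\sum_jM_j$ codewords, while joint nearest-neighbor (JNN) decoding searches $\prod_jM_j$ tuples. We ask how much rate this saving must cost when the codebooks are designed as well as possible for SIC.

For one user, the largest codebook satisfies [2, Th. 54]
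$$\log M=nC(P)-\sqrt{nV(P)}\,Q^{-1}(\epsilon)+O(\log n),\tag{1}$$
where $C(P)=\frac12\log(1+P)$ and $V(P)=\frac{P(P+2)}{2(1+P)^2}$. For the MAC with joint decoding, achievable regions were derived in [3], [4]. In particular, $K$ users of power $P/K$ can each use $M$ codewords with [4, Cor. 1]
$$K\log M\ge nC(P)-\sqrt{nV_{\rm J}}\,Q^{-1}(\epsilon)+O(\log n),\qquad V_{\rm J}=V(P)+\frac{(1-1/K)P^2}{2(1+P)^2}.\tag{2}$$
Converses for unrestricted decoders are due to Fong and Tan [5], Kosut [6], and Tan [7], who settled the two-user corner points.

The analysis of SIC builds on nearest-neighbor decoding in non-Gaussian noise [8], [9]. Wang *et al.* [10] found that their achievable region for spherical codebooks is smaller under SIC than under JNN. Chen, Chen, and Guo [11, Sec. VI] showed that successive decoding of Gaussian random codes misses the sum capacity when $K$ is proportional to $n$. Most recently, Bao, Xu, and You [1] proposed volume-uniform random coding (VURC), which uses the interior of the power ball, and gave closed-form SIC bounds for any $K$. Table I summarizes these results.

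**Table I. Comparison with related work**

| Paper | Decoder | Codebooks | Type of result |
|---|---|---|---|
| [3], [4] | Joint | Spherical | Achievability |
| [5]–[7] | Any | Any | Converse |
| [10] | JNN, SIC | Spherical | Achievability |
| [11, Sec. VI] | SIC | Gaussian | Ensemble converse |
| [1] | JNN, SIC | VURC | Achievability, ensemble converse |
| This paper | Fixed-order SIC | Any | Converse, tight in the cases below |

These results leave open whether the loss of SIC is due to the decoder or to the ensembles. A comparison of two achievability bounds cannot decide this, and neither can a converse that also applies to JNN. We are not aware of an earlier converse for SIC over all codebooks that improves on [5]–[7].

### A. Contributions

All three results concern the fixed-order nearest-neighbor SIC decoder of [1] and the average block error probability.

*1) A closed-form converse:* For $\epsilon<1/4$, Theorem 1 bounds the sum rate at every blocklength by the capacity at a reduced SNR, plus explicit remainder terms.

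*2) A first-order constraint on the dominant face:* Theorem 2 gives a necessary condition for reaching the sum capacity. For two users it is also sufficient.

*3) An exact second-order term:* Theorem 3 shows that, where rates are proportional to powers, no codebooks give SIC a better second-order sum rate than time division. For equal powers and rates with $\epsilon<1/2$, it follows that the best SIC code is strictly worse than the best JNN code.

Several tools are borrowed. Restricting to a product subcode and controlling its spectrum through a log-determinant follows Tan [7] and, before that, [12]. Converses by reverse hypercontractivity come from [13]. Lemma 1 uses the Föllmer process in the manner of [14], together with a relative Fisher information computation of the kind in [15]. No proof relies on the results of [1].

Section II gives the model, Section III the structure of good codebooks, Section IV the main results, and Section V numerical values. Section VI concludes, and the appendices contain the proofs.

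### B. Notation

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $Q=1-\Phi$. We write $\gamma=\mathcal N(0,\mathbf I)$ and $\gamma_P=\mathcal N(0,(1+P)\mathbf I)$ on $\mathbb R^n$. The vectors $Z,Z'\sim\gamma$ are independent of each other and of the messages. Projections are orthogonal. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the trace and Frobenius norms, and $A\approx A'$ means $\|A-A'\|_1=o(n)$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote orders in probability. Limits may be taken along any subsequence of blocklengths.

## II. System Model

### A. Channel and Codebooks

User $j\in[K]$ has an arbitrary codebook $x_j(1),\dots,x_j(M_j)\in\mathbb R^n$ with $\|x_j(m)\|^2\le nP_j$, where $P_j>0$ is its received SNR. The messages are independent and uniform, and the receiver observes $\sum_jx_j(m_j)+Z$. We put
$$P=\sum_jP_j,\qquad \theta_j=P_j/P,\qquad C=C(P),\qquad V=V(P).$$
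A subscript such as "$\ge j$" denotes a sum, for example $\theta_{\ge j}=\sum_{l\ge j}\theta_l$.

### B. SIC Decoder

Users are decoded in the order $1,\dots,K$. Stage $j$ subtracts the codewords already decided and selects the nearest codeword of user $j$, with ties going to the smallest index. Its decision regions $\mathcal V_j(m)$ are convex and partition $\mathbb R^n$.

For a tuple $\mathbf m$, let $u_j=\sum_{l\ge j}x_l(m_l)$ and $u=u_1$. All decisions are correct exactly when the noise lies in
$$\mathcal A(\mathbf m)=\bigcap_j\big(\mathcal V_j(m_j)-u_j\big).$$
Let $p(\mathbf m)=\gamma(\mathcal A(\mathbf m))$. The codebooks form an *$\epsilon$-code* if the average of $p$ is at least $1-\epsilon$. A rate vector is *$\epsilon$-achievable* if some sequence of $\epsilon$-codes has $\liminf n^{-1}\log M_j\ge R_j$ for all $j$.

In the broadcast scheme of [1], receiver $K$ decodes all layers in this way under layerwise power constraints. Our converses therefore also apply to its joint error probability.

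## III. Geometry of Codebooks Near the Sum Capacity

### A. An Entropy Inequality

Given the first few messages, the channel output is a Gaussian convolution. Near the sum capacity, it is also close to $\gamma_P$ restricted to a convex decision region. The following lemma combines these two properties.

**Lemma 1.** *Let $X\in\mathbb R^n$ be finitely supported and independent of $Z$, and let $\mu$ be the law of $X+Z$. Let $\nu$ be a probability measure with a positive, bounded, log-concave density with respect to $\gamma_P$, and put $D=D(\mu\|\nu)$. Then*
$$I(X;X+Z)\ge\frac CP\operatorname{tr}\operatorname{Cov}X-(1+P)^2\big(D+\sqrt{nD}\big).\tag{3}$$
*Suppose further that $P$ is fixed and, as $n\to\infty$, $\max\|X\|=O(\sqrt n)$, $D=o(n)$, and the two sides of (3) differ by $o(n)$. Then $\operatorname{Cov}X\approx P\Pi$ for some projections $\Pi$.*

*Proof:* See Appendix C. $\square$

The model case is a Gaussian input with covariance eigenvalues $\sigma\in[0,P]$. There (3) reads $C(\sigma)\ge\sigma C(P)/P$, with equality only at $0$ and $P$. For $D=0$ the lemma is closely related to Caffarelli's contraction theorem [16]. For codes we need to allow a divergence of order $o(n)$.

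### B. Forced Orthogonality

The equality case shows that SIC codes with rates proportional to powers must resemble time division.

**Proposition 1.** *Fix $K$, the powers, and $\alpha,a>0$. Consider codes with $\liminf n^{-1}\log M_j\ge\theta_jC$ for all $j$, and sets $\mathcal G_0$ of at least $\alpha\prod_jM_j$ tuples on which $p\ge a$. There are subsets $\mathcal G\subseteq\mathcal G_0$ of relative size bounded away from zero, and mutually orthogonal projections with $\sum_j\Pi_j=\mathbf I$, such that for $W$ uniform on $\mathcal G$,*
$$\operatorname{rank}\Pi_j=\theta_jn+o(n),\qquad \mathbb E\|(\mathbf I-\Pi_j)x_j(W_j)\|^2=o(n).\tag{4}$$

*Proof:* See Appendix D. $\square$

## IV. Main Results

### A. A Closed-Form Converse

**Theorem 1.** *Let $0<\epsilon<1/4$ and $M\ge\max\{3,M_1,\dots,M_K\}$. For all $n$ and $K$, every $\epsilon$-code satisfies*
$$\sum_j\log M_j\le nC\!\left(\frac{P}{\big(1+Q^{-1}(2\epsilon)/Q^{-1}(1/M)\big)^2}\right)+\sqrt{\frac{2nKP}{1+P}}+2\sqrt n+K+4.\tag{5}$$

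*Proof:* Each stage is converted into a decoder that still succeeds with probability $1/2$ at the reduced SNR. See Appendix B. $\square$

Suppose that $\log M\le\kappa n/K$, as for equal-power users, and that $K\log(1/\epsilon)\le n$. Since $Q^{-1}(1/M)\le\sqrt{2\log M}$, the bound forces a backoff from $nC$ of at least $c\sqrt{nK\log(1/\epsilon)}$ for all $\epsilon\le\epsilon_0$. The positive constants $c$ and $\epsilon_0$ depend only on $P$ and $\kappa$.

### B. The Dominant Face

**Theorem 2.** *Fix $K$, the powers, and $\epsilon\in(0,1)$. If $(R_1,\dots,R_K)$ is $\epsilon$-achievable and $\sum_jR_j=C$, then*
$$R_{\ge j}\ge\theta_{\ge j}\,C\qquad\text{for all } j.\tag{6}$$
*For $K=2$, a pair with $R_1+R_2=C$ is $\epsilon$-achievable if and only if $\theta_2C\le R_2\le C(P_2)$.*

*Proof:* Appendix D proves (6), and $R_2\le C(P_2)$ is the strong converse [5]. The endpoint $R_2=C(P_2)$ is achieved by spherical codebooks [8], [10], and the endpoint $R_2=\theta_2C$ by time division. Nearest-neighbor decoding of a Cartesian product of codebooks acts on each factor separately, so concatenation gives the points in between. $\square$

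For two equal-power users, one decoding order therefore reaches exactly half of the dominant face. The familiar statement that SIC attains the whole face allows the order to change.

### C. The Exact Second-Order Sum Rate

Define
$$\Lambda(\epsilon)=\min\Big\{\sum_j\sqrt{\theta_j}\,g_j:\ g\in\mathbb R^K,\ \prod_j\Phi(g_j)\ge1-\epsilon\Big\}.$$
The minimum exists because the constraint bounds every $g_j$ from below.

**Theorem 3.** *Fix $K$, the powers, and $\epsilon\in(0,1)$. Every sequence of $\epsilon$-codes with $\liminf n^{-1}\log M_j\ge\theta_jC$ for all $j$ satisfies*
$$\sum_j\log M_j\le nC-\sqrt{nV}\,\Lambda(\epsilon)+o(\sqrt n).\tag{7}$$
*Time division attains (7) with equality.*

*Proof:* Let $g$ be a minimizer. Give user $j$ its own $\lfloor\theta_jn\rfloor$ coordinates and an optimal single-user code of power $P$ and error probability $Q(g_j)$. Stage $j$ is then maximum-likelihood decoding on those coordinates. The stages fail independently, so (1) gives equality.

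The converse has three steps. First, Proposition 1 assigns each user a subspace, and we measure the noise in that subspace by a radius. Second, we take several correctly decoded noise vectors and combine the worst radius in each subspace. The resulting vector is still list-decodable. Third, this vector must obey the sum-rate converse, which confines the successful noise vectors to a box. Appendix E gives the details. $\square$

**Corollary 1.** *Fix $K$, $P$, and $\epsilon\in(0,1)$, and let $P_j=P/K$. The largest $M$ for which an $\epsilon$-code with $M_1=\dots=M_K=M$ exists satisfies*
$$K\log M=nC-\sqrt{nKV}\,\Phi^{-1}\big((1-\epsilon)^{1/K}\big)+o(\sqrt n).\tag{8}$$

*Proof:* Since $\Phi$ is log-concave, equal $g_j$ attain $\Lambda(\epsilon)$. Time division with equal sizes gives the lower bound. The optimal codes then meet the hypothesis of Theorem 3, which gives the upper bound. $\square$

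Because $V_{\rm J}<(2-1/K)V$ for $K\ge2$, the backoff coefficient in (8) exceeds that in (2) by a factor greater than $K/\sqrt{2K-1}$ whenever $\epsilon<1/2$. It grows like $\sqrt{2VK\log K}$.

The converses in Theorems 2 and 3 use only the convexity of the regions $\mathcal V_j(m)$. They remain valid if a stage scales, whitens, or biases its metric.

## V. Numerical Evaluation

Table II lists the backoff coefficient of $\sqrt n$ for equal powers and rates. The SIC row is optimal over all codebooks, including every realization of VURC. The JNN row is an achievable value, so the true gap is at least as large as shown. The entries are asymptotic coefficients, not bounds at a given $n$.

**Table II. Backoff coefficients in nats for $P=10$ and $\epsilon=10^{-3}$**

| $K$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| SIC, from (8) | 3.28 | 4.90 | 8.28 | 30.0 |
| JNN, from (2) | 2.59 | 2.77 | 2.88 | 2.94 |

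## VI. Conclusion

Where rates are proportional to powers on the dominant face, codebook design cannot improve the second-order sum rate of fixed-order nearest-neighbor SIC beyond that of time division. We have not determined the second-order behavior at the other points allowed by Theorem 2, including the corner point. Data-dependent decoding orders and soft cancellation are outside our model.

## Appendix A: Preliminaries

We use the following facts.

- **(F1)** Marginals of log-concave functions are log-concave [17]. Hence so are their convolutions, and so is $x\mapsto\gamma(A\cap(B-x))$ for convex $A,B$.
- **(F2)** For a Borel set $A$ and $0<\rho<1$, reverse hypercontractivity [18] gives
$$\mathbb E\log\Pr\{\rho Z+\sqrt{1-\rho^2}Z'\in A\mid Z\}\ge\frac{\log\gamma(A)}{1-\rho^2}.$$
- **(F3)** If $\nu$ has a log-concave density with respect to $\gamma_P$, then the Wasserstein distance satisfies $\mathcal W_2^2(\mu,\nu)\le2(1+P)D(\mu\|\nu)$ for all $\mu$ [19].
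- **(F4)** For convex $A$, $\gamma(A\setminus(A+w))\le\|w\|$. Indeed, each line parallel to $w$ meets this set in an interval of length at most $\|w\|$.
- **(F5)** For convex $A,B$ of positive measure and $0<\lambda<1$, Ehrhard's inequality [20] states that
$$\Phi^{-1}(\gamma(\lambda A+(1-\lambda)B))\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).$$

**Lemma 2.** *Let $\mathcal G_0$ contain at least $\alpha\prod_jM_j$ tuples, with $\alpha>0$. There are nonempty $\mathcal B_j\subseteq[M_j]$ such that $\mathcal G=\mathcal G_0\cap\prod_j\mathcal B_j$ satisfies $|\mathcal G|\ge\alpha\prod_j|\mathcal B_j|$ and $|\mathcal G|\ge\alpha^2\prod_jM_j$. Moreover, each $m\in\mathcal B_j$ is the $j$th entry of at least $|\mathcal G|/(2|\mathcal B_j|)$ tuples of $\mathcal G$.*

*Proof:* Choose the $\mathcal B_j$ to maximize $|\mathcal G|/\prod_j|\mathcal B_j|^{1/2}$. The maximum is at least $\alpha\prod_jM_j^{1/2}$. Both size bounds follow from $|\mathcal G|\le\prod_j|\mathcal B_j|\le\prod_jM_j$. The last claim is trivial if $|\mathcal B_j|=1$. Otherwise, deleting $m$ cannot increase the ratio, so $m$ occurs in a fraction at least $1-\sqrt{1-1/|\mathcal B_j|}\ge1/(2|\mathcal B_j|)$ of $\mathcal G$. $\square$

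We call such a set *$\alpha$-regular*. Let $W$ be uniform on it, and write
$$X_j=x_j(W_j),\qquad U_j=X_{\ge j},\qquad U=U_1,\qquad S_j=\mathbb EX_jX_j^{\mathsf T},\qquad S=\sum_jS_j.$$
A superscript $\circ$ refers to $W^\circ$, which is uniform on $\prod_j\mathcal B_j$ and so has independent entries. Regularity gives, for every function $f$,
$$|\mathbb Ef(W)|^2\le\mathbb Ef(W)^2\le\alpha^{-1}\mathbb Ef(W^\circ)^2,\qquad \mathbb EX_j^\circ X_j^{\circ\mathsf T}\preceq2S_j.\tag{9}$$

**Lemma 3.** *Let $\mathcal G$ be $\alpha$-regular and $s>0$. Put $\bar u=\mathbb EU^\circ$, $J=s(\mathbf I+sS)^{-1}$, and $\Xi=\sum_{j\ne l}\operatorname{tr}(JS_jJS_l)$. Then*
$$\begin{aligned}I(W;\sqrt sU+Z)&\le\mathbb E\,D\big(\mathcal N(\sqrt sU,\mathbf I)\,\|\,\mathcal N(\sqrt s\bar u,\mathbf I+sS)\big)\\&\le\tfrac12\log\det(\mathbf I+sS)+\sqrt{2\Xi/\alpha}+1/\alpha.\end{aligned}\tag{10}$$
*Moreover, $\Xi\le n$ and $\frac12\log\det(\mathbf I+sS)\le nC(sP)$.*

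*Proof:* The first inequality is standard. The average divergence equals
$$\tfrac12\big[\log\det(\mathbf I+sS)+\mathbb E(U-\bar u)^{\mathsf T}J(U-\bar u)-\operatorname{tr}(JS)\big].$$
Put $\tilde X_j=X_j-\mathbb EX_j^\circ$ and $w_j=\mathbb E\tilde X_j$, so that $U-\bar u=\sum_j\tilde X_j$.

The diagonal terms satisfy $\mathbb E\tilde X_j^{\mathsf T}J\tilde X_j\le\operatorname{tr}(JS_j)+w_j^{\mathsf T}Jw_j$. Let $t=\sum_jw_j^{\mathsf T}Jw_j=\mathbb E\sum_jw_j^{\mathsf T}J\tilde X_j$. By (9) and $JS_jJ\preceq J$, we have $t^2\le2t/\alpha$, so $t\le2/\alpha$.

Under $W^\circ$, the sum $\sum_{j\ne l}\tilde X_j^{\mathsf T}J\tilde X_l$ has second moment at most $8\Xi$. By (9), its mean under $W$ is at most $\sqrt{8\Xi/\alpha}$. This proves (10).

Finally, $\Xi\le\operatorname{tr}((JS)^2)\le n$. The determinant bound follows from concavity and $\operatorname{tr}S\le nP$. $\square$

## Appendix B: Proof of Theorem 1

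Put $q=Q^{-1}(2\epsilon)$, $b=Q^{-1}(1/M)$, and $\lambda=b/(b+q)$. By Markov's inequality, at least half of the tuples have $p\ge\Phi(q)$. Let $\mathcal G$ be a $\frac12$-regular subset of them.

Fix $j$, and ignore later copies of a repeated codeword, since they are never selected. On $\mathcal V_j(m)$, the index $m$ maximizes $\langle x_j(m),y\rangle+\beta_m$, where $\beta_m=-\|x_j(m)\|^2/2$.

By Brenier's theorem [21], the gradient of a convex function pushes $\gamma$ to the uniform law on the codewords. That function is a maximum of affine functions with slopes $x_j(m)$. Hence there are offsets $\beta'_m$ whose cells $\mathcal V'(m)$ have equal Gaussian measures, each at least $1/M$.

The offsets $\lambda\beta_m+(1-\lambda)\beta'_m$ define closed cells $\mathcal V^\lambda(m)$ that partition $\mathbb R^n$ up to null sets. Adding the defining inequalities shows that $\mathcal V^\lambda(m)\supseteq\lambda\mathcal V_j(m)+(1-\lambda)\mathcal V'(m)$. By (F5), every tuple in $\mathcal G$ has
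$$\gamma\big(\mathcal V^\lambda(m_j)-\lambda u_j\big)\ge\Phi\big(\lambda q-(1-\lambda)b\big)=\tfrac12 .$$

Let $r>0$, $\rho^{-2}=1+r$, and $Y=(\lambda/\rho)U+Z$. Given $W_1,\dots,W_{j-1}$, we can form $y=(\lambda/\rho)U_j+Z$. Assign to $m$ the probability $\Pr\{\rho y+\sqrt{1-\rho^2}Z'\in\mathcal V^\lambda(m)\}$. Entropy is at most cross-entropy, so (F2) gives
$$H(W_j\mid Y,W_1,\dots,W_{j-1})\le(1+1/r)\log2.$$
Summing over $j$ and using Lemmas 2 and 3,
$$\sum_j\log M_j\le nC\big((1+r)\lambda^2P\big)+K(1+1/r)+2\sqrt n+4 .$$
Now use $C((1+r)\lambda^2P)\le C(\lambda^2P)+\frac{rP}{2(1+P)}$ and minimize over $r$. $\square$

## Appendix C: Proof of Lemma 1

### A. Comparison of Two Drifts

For $0\le s<1$, let $Y_s=sX+B_s$, where $B$ is a Brownian motion independent of $(X,Z)$. Define
$$h_s(y)=\mathbb E\,\frac{d\mu}{d\gamma}(y+\sqrt{1-s}\,Z'),\qquad g_s(y)=\mathbb E\,\frac{d\nu}{d\gamma}(y+\sqrt{1-s}\,Z').$$
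Since $h_s(y)=\mathbb E\,e^{\langle X,y\rangle-s\|X\|^2/2}$, the gradient and Hessian of $\log h_s$ at $Y_s$ are $a_s=\mathbb E[X|Y_s]$ and $\Sigma_s=\operatorname{Cov}(X|Y_s)$. Let $b_s$ and $N_s$ be the gradient and Hessian of $\log g_s$ at $Y_s$.

Put $k_s=P/(1+sP)$. Completing the square shows that $g_s(y)e^{-k_s\|y\|^2/2}$ is a rescaled Gaussian convolution of $d\nu/d\gamma_P$, which is log-concave by (F1). Also, $g_s(y)e^{\|y\|^2/(2(1-s))}$ is a Laplace transform and is therefore log-convex. Thus
$$-(1-s)^{-1}\mathbf I\preceq N_s\preceq k_s\mathbf I.\tag{11}$$

We have $dY_s=a_s\,ds+d\tilde B_s$, where $\tilde B$ is the innovation Brownian motion. Both $h$ and $g$ solve the backward heat equation. With $e_s=a_s-b_s$, Itô's formula gives
$$da_s=\Sigma_s\,d\tilde B_s,\qquad de_s=-N_se_s\,ds+(\Sigma_s-N_s)\,d\tilde B_s,$$
$$d\log\frac{h_s}{g_s}(Y_s)=\tfrac12\|e_s\|^2ds+\langle e_s,d\tilde B_s\rangle.$$
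The stochastic integrals are martingales on compact subintervals of $[0,1)$, by (11) and the boundedness of $X$.

The mean of $\log(h_s/g_s)(Y_s)$ is the divergence between the images of $\mu$ and $\nu$ under the kernel $y\mapsto\mathcal N(sy,s(1-s)\mathbf I)$. Data processing therefore gives $\int_0^1\mathbb E\|e_s\|^2ds\le2D$. By (11),
$$\frac d{ds}\Big[(1+sP)^2\,\mathbb E\|e_s\|^2\Big]\ge\mathbb E\|\Sigma_s-N_s\|_F^2 .$$
Integrating twice yields
$$\int_0^1(1-s)\,\mathbb E\|\Sigma_s-N_s\|_F^2\,ds\le2(1+P)^2D.\tag{12}$$

### B. The Inequality

Let $\sigma_i$ be the eigenvalues of $\Sigma_s$, and put
$$\Delta_+(s)=\mathbb E\sum_i\sigma_i(k_s-\sigma_i)^+,\qquad\Delta_-(s)=\mathbb E\sum_i\sigma_i(\sigma_i-k_s)^+.$$
In an eigenbasis of $\Sigma_s$, (11) gives $\|\Sigma_s-N_s\|_F^2\ge\sum_i((\sigma_i-k_s)^+)^2$. Since $\sigma_i\le(\sigma_i-k_s)^++P$, the Cauchy–Schwarz inequality and (12) give
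$$\int_0^1(1-s)\Delta_-(s)\,ds\le2(1+P)^2\big(D+\sqrt{nD}\big).\tag{13}$$

The function $m(s)=\mathbb E\operatorname{tr}\Sigma_s$ has $m'=-\mathbb E\|\Sigma_s\|_F^2$, so $((1+sP)m)'=(1+sP)(\Delta_+-\Delta_-)$. The I-MMSE identity [22], $I(X;X+Z)=\frac12\int_0^1m$, then gives
$$I(X;X+Z)=\frac CP\operatorname{tr}\operatorname{Cov}X+\frac12\int_0^1w(s)\big(\Delta_+(s)-\Delta_-(s)\big)ds,\tag{14}$$
where $w(s)=\int_s^1\frac{1+sP}{1+tP}\,dt$ lies between $\frac{1-s}{1+P}$ and $1-s$. Together with (13), this proves (3).

### C. The Equality Case

Under the additional assumptions, (13) and (14) give $\int_0^1(1-s)(\Delta_++\Delta_-)\,ds=o(n)$. Choose $s=s_n\to0$ with $\Delta_+(s)+\Delta_-(s)=o(n)$. We have $\min\{\sigma,|\sigma-k_s|\}\le2\sigma|\sigma-k_s|/k_s$ and $k_s\to P$. Hence $\Sigma_s$ is within expected trace distance $o(n)$ of $P$ times a random projection.

Let $\mu_y$ be the law of $X+Z$ given $Y_s=y$. Then
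$$\mathbb E\,D(\mu_{Y_s}\|\nu)=D+I(Y_s;X+Z)\le D+\tfrac s2\,\mathbb E\|X\|^2=o(n).$$
We can therefore fix $y$ with $D(\mu_y\|\nu)=o(n)$ and $\operatorname{Cov}(X|Y_s=y)\approx P\Pi$.

By (F3) and the triangle inequality, $\mathcal W_2(\mu_y,\mu)=o(\sqrt n)$. Apply $\|vv^{\mathsf T}-v'v'^{\mathsf T}\|_1\le\|v-v'\|(\|v\|+\|v'\|)$ to the centered optimal coupling. This gives $\operatorname{Cov}\mu\approx\operatorname{Cov}\mu_y$. Subtracting $\mathbf I$ gives $\operatorname{Cov}X\approx P\Pi$. $\square$

## Appendix D: Proofs of (6) and Proposition 1

Consider codes with $\liminf n^{-1}\log M_j\ge R_j$ and $\sum_jR_j=C$. Call a sequence of sets $\mathcal G$ *admissible* if, for some fixed $\alpha,a>0$, each set is $\alpha$-regular and has $p\ge a$ on all its tuples.

For $\epsilon$-codes such sets exist by Lemma 2, because at least a fraction $(1-\epsilon)/2$ of the tuples have $p\ge(1-\epsilon)/2$. By the same lemma, subsets of admissible sets with relative size bounded away from zero again contain admissible sets.

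### A. Isotropy of Admissible Sets

Let $\mathcal G$ be admissible, $\rho^2=1-n^{-1/2}$, and $Y=U/\rho+Z$. For $2\le j\le K+1$, put $T=(W_1,\dots,W_{j-1})$. The outputs for which the first $j-1$ decisions equal $t$ form a convex set $\mathcal D(t)$. The functions
$$f_t(y)=\Pr\{\rho y+\sqrt{1-\rho^2}Z'\in\mathcal D(t)\}$$
are log-concave and sum to one, and they are positive for $t$ in the support of $T$. Since $\gamma(\mathcal D(T)-U)\ge a$, (F2) gives
$$H(T|Y)\le-\mathbb E\log f_T(Y)\le\sqrt n\log(1/a).\tag{15}$$

Taking $j=K+1$ and applying Lemma 3 with $s=\rho^{-2}$,
$$\sum_l\log M_l-O(\sqrt n)\le I(W;Y)\le\tfrac12\log\det(\mathbf I+S)+O(\sqrt n)\le nC+O(\sqrt n).$$
All four expressions are therefore $nC+o(n)$, and $\log M_l=nR_l+o(n)$.

The gap between $\log(1+\sigma)$ and its tangent at $P$ is at least a constant times $\min\{|\sigma-P|,(\sigma-P)^2\}$. Summing over the eigenvalues of $S$ and using $\operatorname{tr}S_l\le nP_l$, we obtain
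$$S\approx P\mathbf I,\qquad\operatorname{tr}S_l=nP_l+o(n),\qquad\lambda_{\max}(S)=o(n).\tag{16}$$

Let $g$ be a vector-valued function of the messages other than the $l$th, with $\sup\|g\|=O(\sqrt n)$. By (9) and (16),
$$|\mathbb E\langle g,X_l\rangle|\le\sup\|g\|\sqrt{2\lambda_{\max}(S)/\alpha}=o(n).\tag{17}$$
In particular, $\mathbb E\|U\|^2=nP+o(n)$, and so
$$D(P_Y\|\gamma_P)=nC+\frac{\rho^{-2}\mathbb E\|U\|^2-nP}{2(1+P)}-I(W;Y)=o(n).\tag{18}$$

### B. Proof of (6)

Fix $2\le j\le K$. Let $\mu_t$ be the law of $Y$ given $T=t$. Put $q_t=\int f_t\,d\gamma_P$, $\nu_t=f_t\gamma_P/q_t$, and $D_t=D(\mu_t\|\nu_t)$. Since $\sum_tq_t=1$, we have $\mathbb E\log q_T\le-H(T)$. With (15) and (18),
$$0\le\mathbb ED_T=I(T;Y)+D(P_Y\|\gamma_P)-\mathbb E\log f_T(Y)+\mathbb E\log q_T\le o(n).$$

By (17), $\mathbb E\|U_j\|^2=nP_{\ge j}+o(n)$ and
$$\mathbb E\|\mathbb E[U_j|T]\|^2=\mathbb E\langle\mathbb E[U_j|T],U_j\rangle=o(n).\tag{19}$$
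Hence $\mathbb E\operatorname{tr}\operatorname{Cov}(U|T)=nP_{\ge j}+o(n)$. Apply Lemma 1 to the law of $U/\rho$ given $T=t$, and average over $t$:
$$\sum_{l\ge j}\log M_l\ge I(U;Y|T)\ge n\theta_{\ge j}C-o(n).$$
This proves (6). $\square$

### C. A Common Subspace in the Equality Case

Suppose that $R_{\ge j}=\theta_{\ge j}C$. Then $D_T$ and the slack in (3) are nonnegative and have mean $o(n)$.

For distinct $l,l'\ge j$, apply (17) to $g=\pm X_{l'}$, with the sign of $\mathbb E[\langle X_l,X_{l'}\rangle|T]$. This shows that these conditional means are $o_{\mathbb P}(n)$. Hence $\operatorname{tr}\operatorname{Cov}(U_j|T)\le nP_{\ge j}+o_{\mathbb P}(n)$.

Markov's inequality and Lemma 1 now give a set $\mathcal T$ of probability tending to one, and projections $F(t)$, such that uniformly in $t\in\mathcal T$,
$$\operatorname{Cov}(U_j|T=t)\approx PF(t),\qquad\operatorname{rank}F(t)\le\theta_{\ge j}n+o(n).$$
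By (19), there are $\eta_n\to0$ such that at least half of the tuples of $\mathcal G$ have $t\in\mathcal T$ and $\|(\mathbf I-F(t))u_j\|\le\eta_n\sqrt n$.

View these tuples as the edges of a bipartite graph between $\prod_{l<j}\mathcal B_l$ and $\prod_{l\ge j}\mathcal B_l$. Its density is at least $\alpha/2$. By Cauchy–Schwarz applied to paths of length two, some $t$ has a neighborhood that meets at least $(\alpha/2)^2|\mathcal G|$ edges. Put $F_j=F(t)$. Since $u_j$ depends only on $(m_j,\dots,m_K)$, all these tuples satisfy
$$\|(\mathbf I-F_j)u_j\|\le\eta_n\sqrt n,\qquad\operatorname{rank}F_j\le\theta_{\ge j}n+o(n).\tag{20}$$

### D. Proof of Proposition 1

Start from an admissible subset of $\mathcal G_0$. Apply the preceding step for $j=2,\dots,K$, passing to an admissible subset each time. On the final set, (20) holds for all $j$, with $F_1=\mathbf I$.

By (17) and (20), $\operatorname{tr}((\mathbf I-F_j)S_{\ge j})=o(n)$, so $\operatorname{tr}(F_jS_{\ge j})=nP_{\ge j}+o(n)$. By (16), $\operatorname{tr}(F_jS)\le nP_{\ge j}+o(n)$. Hence $\operatorname{tr}(F_jS_{<j})=o(n)$.

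For $A\succeq0$ and a projection $F$, we have $\|FA\|_1^2\le\operatorname{tr}(FA)\operatorname{tr}A$. It follows that
$$S_{\ge j}\approx F_jS_{\ge j}F_j\approx F_jSF_j\approx PF_j.$$
Since $S_{\ge j}\preceq S_{\ge j-1}$, the same bound gives $(\mathbf I-F_{j-1})S_{\ge j}\approx0$, and so $F_{j-1}F_j\approx F_j$.

It remains to make the projections exactly nested. Put $\tilde F_1=\mathbf I$. Given $\tilde F_{j-1}\approx F_{j-1}$, let $A=\tilde F_{j-1}F_j\tilde F_{j-1}$. Then $0\preceq A\preceq\mathbf I$ and $A\approx F_j$, so $A^2\approx A$. The spectral projection $\tilde F_j$ of $A$ for $[\frac12,1]$ therefore satisfies $\tilde F_j\approx F_j$ and $\tilde F_j\preceq\tilde F_{j-1}$.

Put $\tilde F_{K+1}=0$ and $\Pi_j=\tilde F_j-\tilde F_{j+1}$. Then $S_j\approx P\Pi_j$, which with (16) gives (4). $\square$

## Appendix E: Proof of the Converse in Theorem 3

Suppose that, along a subsequence, $\sum_j\log M_j\ge nC-L\sqrt{nV}$ for some $L<\Lambda(\epsilon)$. Fix $L'\in(L,\Lambda(\epsilon))$. By compactness,
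$$\Psi:=\sup\Big\{\prod_j\Phi(g_j):\ \sum_j\sqrt{\theta_j}\,g_j\le L'\Big\}<1-\epsilon .$$
Fix $a\in(\Psi,1-\epsilon)$. At least a fraction $1-\epsilon-a$ of the tuples have $p\ge a$. By Proposition 1 and Lemma 2, they contain an admissible set $\mathcal G$ satisfying (4). We will show that $\limsup\mathbb E\,p(W)\le\Psi$, which contradicts $p\ge a$.

Put $d_l=\operatorname{rank}\Pi_l$, $z_l=\Pi_lz$, and $c_l=\frac2P\Pi_lx_l(m_l)$. Define
$$\xi_l(z)=\frac{d_l-\|z_l\|^2+\langle c_l,z_l\rangle}{\sqrt{d_l(2+4/P)}},\qquad\xi=\sum_l\sqrt{\theta_l}\,\xi_l .$$
Thus $\xi_l$ is the normalized fluctuation of user $l$'s information density in its own subspace.

### A. A Converse for List Decoding

**Lemma 4.** *If $\mathcal L(y)$ is a list of at most $e^{o(\sqrt n)}$ tuples, then*
$$\Pr\{W\in\mathcal L(U+Z),\ \xi(Z)<-L'\}\to0.$$

*Proof:* Suppose not. Along a subsequence, there is an admissible subset on which every tuple gives this event conditional probability at least some $c>0$. Within this proof, let $\mathcal G$ denote that subset.

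Property (4) is inherited, so (16) gives $S_j\approx\Pi_jS\Pi_j\approx P\Pi_j$. Let $J=(\mathbf I+S)^{-1}$. By (16), $J^{1/2}\approx(1+P)^{-1/2}\mathbf I$. The matrices $J^{1/2}S_jJ^{1/2}$ have operator norm at most one and are $\approx\frac P{1+P}\Pi_j$. Hence $\Xi=o(n)$ in Lemma 3 with $s=1$.

Let $\bar\gamma=\mathcal N(\bar u,\mathbf I+S)$ and $D_{\mathbf m}=D(\mathcal N(u,\mathbf I)\|\bar\gamma)$. Lemma 3 gives $\mathbb ED_W\le nC+o(\sqrt n)$. A direct calculation gives
$$\log\frac{d\mathcal N(u,\mathbf I)}{d\bar\gamma}(u+z)=D_{\mathbf m}+\sqrt{nV}\,\xi(z)+\langle v,z\rangle+\tfrac12(z^{\mathsf T}Az-\operatorname{tr}A),\tag{21}$$
where $\kappa_l=\sqrt{n\theta_l/d_l}\to1$ and
$$v=J(u-\bar u)-\frac1{1+P}\sum_l\kappa_l\Pi_lx_l(m_l),\qquad A=J-\mathbf I+\frac P{1+P}\sum_l\kappa_l\Pi_l.$$

Put $J_0=J-\mathbf I/(1+P)$. By (16), $\|J_0\|_F^2$ and $\operatorname{tr}(J_0^2S)$ are $o(n)$. By (9) and (16), $\|\bar u\|^2=o(n)$. With (4), these give $\|A\|_F^2=o(n)$ and $\mathbb E\|v\|^2=o(n)$. So the sum of the last two terms in (21), which is centered, has a standard deviation $\sigma_{\mathbf m}$ with $\mathbb E\sigma_W=o(\sqrt n)$.

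By Chebyshev's inequality and a change of measure,
$$\bar\gamma\{y:\mathbf m\in\mathcal L(y)\}\ge\frac c2\exp\Big\{-D_{\mathbf m}+L'\sqrt{nV}-\sigma_{\mathbf m}\sqrt{2/c}\Big\}.$$
Sum over $\mathcal G$. The left side totals at most $e^{o(\sqrt n)}$. By Jensen's inequality, the right side totals at least $\exp\{(L'-L)\sqrt{nV}-o(\sqrt n)\}$. This is a contradiction. $\square$

### B. Perturbations That a Stage Tolerates

For $l<j$, let $v_{jl}=\Pi_lu_j$. For $l>j$, let $v_{jl}=\Pi_lu_j+c_l$.

**Lemma 5.** *Fix $\tau>0$. With probability tending to one, $Z\in\mathcal A(W)$ implies*
$$U_j+Z-\sum_{l\ne j}\delta_lv_{jl}+w\in\mathcal V_j(W_j)\tag{22}$$
*simultaneously for all $j$, all $\delta_l\in[0,\tau/\sqrt n]$, and all $\|w\|\le n^{-3}$.*

*Proof:* For large $n$, each displacement in (22) is a convex combination of $0$, the vectors $-K\tau v_{jl}/\sqrt n$, and the $2n$ signed coordinate vectors of length $n^{-2}$. By convexity, it suffices to treat these displacements.

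By (F4), the coordinate vectors cause a failure with total probability $O(1/n)$. For $l<j$, (4) gives $\|v_{jl}\|=o_{\mathbb P}(\sqrt n)$, and (F4) applies again.

For $l>j$, (4) gives $v_{jl}=(1+2/P)X_l+o_{\mathbb P}(\sqrt n)$. By (F4), it remains to treat a displacement $-\delta X_l$ with $0\le\delta=O(n^{-1/2})$. By (9), we may work under $W^\circ$.

Fix all messages except the $l$th. The convex set $\mathcal K=\mathcal V_j(m_j)-(u_j-x_l(m_l))$ is then fixed. Let $X,X'$ be independent copies of $X_l^\circ$, and put
$$h(x,x')=\gamma\big((\mathcal K-x)\cap(\mathcal K-x')\big).$$
We must show that $\mathbb E[h(X,X)-h(X,(1-\delta)X)]\to0$, uniformly in the fixed messages. Fix $c\in(0,1)$ and let $\mathcal X=\{x:\mathbb Eh(x,X')<2c\}$.

Put $\phi(z)=\Pr\{X\in\mathcal X,\ X+z\in\mathcal K\}$. The contribution of $\mathcal X$ is at most
$$\mathbb E[h(X,X);X\in\mathcal X]=\int\phi\,d\gamma\le\Big(\int\phi^2d\gamma\Big)^{1/2}\le\sqrt{2c}.$$

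If $x\notin\mathcal X$, the event $\{h(x,X')\ge c\}$ has probability at least $c$. Let $\bar x$ be the mean of $X'$ given this event. Then $\|\bar x\|^2\le2\lambda_{\max}(S)/c=o(n)$, and $h(x,\bar x)\ge c$ by (F1). Using (F4) and then (F1) again,
$$h(x,(1-\delta)x)\ge h\big(x,(1-\delta)x+\delta\bar x\big)-\delta\|\bar x\|\ge c^\delta h(x,x)-o(1).$$
Let $n\to\infty$ and then $c\to0$. $\square$

### C. The Noise Radii

Write $Z_l=c_l+r_l\omega_l$ with $r_l>0$ and $\|\omega_l\|=1$. Given $W$ and $\omega=(\omega_1,\dots,\omega_K)$, the radii are independent. The radius $r_l$ has density proportional to $e^{-\psi_l}$, where
$$\psi_l(r)=\tfrac12\|c_l+r\omega_l\|^2-(d_l-1)\log r.$$
Let $G_l$ be its conditional distribution function.

By (4), (16), and the power constraint, $\|c_l\|^2=4d_l/P+o_{\mathbb P}(n)$. Hence $r_l^2=d_l(1+4/P)+o_{\mathbb P}(n)$ and $\xi_l(Z)=O_{\mathbb P}(1)$. With $\beta=(2P+4)/(P+4)$,
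$$\psi_l'(r_l)=\frac{\langle Z_l,Z_l-c_l\rangle-d_l+1}{r_l}=-\sqrt\beta\,\xi_l(Z)+o_{\mathbb P}(1).$$
Also, $\psi_l''(r_l+t)=\beta+o_{\mathbb P}(1)$ uniformly for bounded $t$, and $\psi_l''\ge1$ everywhere.

Let $r_l'$ be a conditionally independent copy of $r_l$. Given $(W,Z)$, the density of $r_l'-r_l$ is proportional to $e^{\psi_l(r_l)-\psi_l(r_l+t)}$. This equals $\exp\{\sqrt\beta\,\xi_lt-\beta t^2/2+o_{\mathbb P}(1)\}$ on bounded sets, and it is dominated by $\exp\{|\psi_l'(r_l)t|-t^2/2\}$. Therefore
$$G_l(r_l)=\Phi(-\xi_l(Z))+o_{\mathbb P}(1),\qquad r_l'/r_l=1+O_{\mathbb P}(n^{-1/2}).\tag{23}$$

### D. Combining the Worst Radii

Fix $N$. Let $Z^0=Z,Z^1,\dots,Z^N$ be conditionally i.i.d. given $(W,\omega)$, with radii $r_l^i$. Let $\mathcal E$ be the event that at least one of $Z^1,\dots,Z^N$ lies in $\mathcal A(W)$. On $\mathcal E$, let $Z^*$ have the directions $\omega$ and the radii
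$$r_l^*=\max\{r_l^i:\ 1\le i\le N,\ Z^i\in\mathcal A(W)\}.$$
The vector $Z^*$ is one of the $N^K$ vectors $\sum_l\Pi_lZ^{i_l}$. Jointly with $W$, each of these has the same law as $Z$. So any event whose probability vanishes for $(W,Z)$ also has vanishing probability for $(W,Z^*)$ on $\mathcal E$.

We now construct a list decoder. Take an array $(\delta_{jl})_{l\ne j}$ with entries in $[0,1]$. At stage $j$ of SIC, replace the residual $y_j$ by
$$\tilde y_j=y_j-\sum_{l<j}\delta_{jl}(\Pi_ly_j-c_l)-\sum_{l>j}\delta_{jl}\Pi_ly_j$$
for the purpose of that stage's decision only. For $l<j$, the vector $c_l$ is computed from the earlier decision. Let $\mathcal L(y)$ collect the outputs over all arrays whose entries are multiples of $n^{-4}$. Its size is polynomial in $n$.

On $\mathcal E$, choose for each $j$ an index $i(j)$ that attains $r_j^*$, and put $\delta_{jl}=1-r_l^{i(j)}/r_l^*$. These numbers are nonnegative, and they are $O_{\mathbb P}(n^{-1/2})$ by (23). The $j$th radii of $Z^{i(j)}$ and $Z^*$ agree, so
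$$Z^{i(j)}=Z^*-\sum_{l\ne j}\delta_{jl}(\Pi_lZ^*-c_l).$$
If $y=U+Z^*$ and the earlier decisions are correct, then $y_j=U_j+Z^*$, and
$$\tilde y_j=U_j+Z^{i(j)}-\sum_{l\ne j}\delta_{jl}v_{jl}.$$
Rounding the array moves this point by $O_{\mathbb P}(n^{-7/2})$. Apply Lemma 5 to each of $Z^1,\dots,Z^N$, with $\tau$ arbitrarily large, and use induction on $j$. This gives $\Pr\{\mathcal E,\ W\notin\mathcal L(U+Z^*)\}\to0$. Lemma 4, transferred to $Z^*$, now gives
$$\Pr\{\mathcal E,\ \xi(Z^*)<-L'\}\to0.\tag{24}$$

Finally, suppose that $Z^0\in\mathcal A(W)$, and that either $\mathcal E$ fails or $r_l^0>r_l^*$ for some $l$. Then $Z^0$ is the unique maximizer of some radius among those of $Z^0,\dots,Z^N$ that lie in $\mathcal A(W)$. By exchangeability, this has probability at most $K/(N+1)$. Therefore
$$\mathbb E\,p(W)\le\frac K{N+1}+\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_lG_l(r_l^*)\Big]\le\frac K{N+1}+\Psi+o(1).$$
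The last step uses (23) for $Z^*$, and (24) with $g_l=-\xi_l(Z^*)$. Letting $n\to\infty$ and then $N\to\infty$ gives the required contradiction. $\square$
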